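# Limits Along a Line: A Short Proof That Uncertainty Estimates of ReLU Classifiers Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty scores are often used to warn that a classifier has received an out-of-distribution (OOD) input. A theorem of Ulmer and Cinà (2021) describes a limitation of this practice: when one feature is scaled to infinity, four common scores of a ReLU classifier, or of an ensemble of them, converge to fixed values. Their argument partitions the feature space into polytopes and analyzes the gradient of each score.

We prove the theorem in three short steps, using neither polytopes nor gradients. Along a ray, every neuron is eventually affine. The softmax of affine functions has a limit. The scores are continuous functions of the softmax outputs. This proof needs no assumption on the weights, applies in every direction and gives the value of the limit. We also show that the gradient lemmas of the original argument need an additional hypothesis, and prove a corrected version.

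## 1 Introduction

A classifier used in a clinic or a vehicle will sooner or later meet inputs unlike its training data. One would like its uncertainty to keep rising as the input becomes more unusual. Ulmer and Cinà (2021, Theorem 1) state that for ReLU networks the uncertainty levels off instead. They take $K$ networks and multiply one feature of an input by a factor tending to infinity. They assume that, for each network, the Jacobian on the polytope in which the input ends up has no zero entries. Their conclusion is that maximum softmax probability, class variance, predictive entropy and approximate mutual information all converge.

Their argument uses nine lemmas and a proposition, and aims to show that the gradient of each score vanishes in the limit. We take the limit of the predictions themselves, after which all the scores can be handled at once. We make two contributions:

1. We give a self-contained proof of the theorem, without the assumption on the Jacobians and along arbitrary rays. The whole proof consists of Lemma 1, Proposition 1 and Theorem 1.
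2. As supplements, we express the limits through the disagreement among the networks (Corollary 1), correct the statements about gradients (Section 6), and extend the theorem to activations such as GELU (Appendix A.2).

## 2 Related Work

The closest precursor of the theorem is due to Hein et al. (2019). Using the piecewise affine structure of ReLU networks (Arora et al., 2018), they show that a ray through the origin eventually stays in one linear region. Under a non-degeneracy condition, they deduce that the confidence of a single network tends to one in almost every direction. Vernekar et al. (2019) observe that the entropy then tends to zero, and point out that the conclusion fails when several logits share the largest slope. Comparing slopes and passing the limit through a score are ideas we take from these two works. Their results do not imply the theorem, however, because its hypothesis allows tied slopes.

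Ulmer and Cinà (2021) turn to multiple networks and further metrics. The thesis of Ulmer (2024) also presents the theorem by treating the metrics one at a time, and we know of no other proof. A separate line of work bounds the asymptotic confidence under Gaussian or Gaussian-mixture posteriors by means of a probit approximation (Kristiadi et al., 2020; Eschenhagen et al., 2021).

Our tools are standard. Lemma 1 is essentially the consequence of Lemma 3.1 of Hein et al. (2019) that these asymptotic analyses rely on. We prove it by following a function of one variable through the layers, as is done when counting linear pieces (e.g. Telgarsky, 2016). What we add is the observation that this lemma, the shift invariance of the softmax and continuity suffice for the whole theorem, ties included.

## 3 Preliminaries

### 3.1 Notation

A *ReLU network* with $D$ features and $C$ classes is a map
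$$f=A_L\circ\phi\circ A_{L-1}\circ\dots\circ\phi\circ A_1:\mathbb R^D\to\mathbb R^C,$$
where the $A_l$ are affine and $\phi(z)=\max(0,z)$ acts on each coordinate. The components $f_c$ are its *logits*. Its *prediction* is the vector $p(\mathbf x)$ with entries
$$p_c(\mathbf x)=\frac{\exp f_c(\mathbf x)}{\sum_{j=1}^C\exp f_j(\mathbf x)}.$$
It lies in the closed probability simplex $\Delta\subset\mathbb R^C$. The entropy $\mathbb H[q]=-\sum_c q_c\log q_c$, with $0\log0=0$, is continuous on all of $\Delta$, since $z\log z\to0$ as $z\downarrow0$.

### 3.2 Out-of-Distribution Data

We move away from the data along a *ray* $\mathbf x(t)=\mathbf x_0+t\mathbf u$, where $\mathbf x_0,\mathbf u\in\mathbb R^D$ are arbitrary and $t\to\infty$.

Ulmer and Cinà (2021) consider the entrywise product $\boldsymbol\alpha\odot\mathbf x'$, where $\alpha_d\to\infty$ and all other entries of $\boldsymbol\alpha$ equal one. This is the ray with $t=\alpha_d$, $\mathbf u=x'_d\mathbf e_d$ and $\mathbf x_0=\mathbf x'-\mathbf u$, where $\mathbf e_d$ is the $d$-th basis vector.

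### 3.3 Uncertainty Metrics

Consider $K\ge1$ networks, called *instances*, with predictions $p^{(1)},\dots,p^{(K)}$. They may be ensemble members, dropout samples or draws from a posterior. We write $\mathbb E$ for the average over instances and put $\bar p=\mathbb E[p]$. The four metrics are:

1. Maximum softmax probability: $\max_c\bar p_c$, which for $K=1$ is the usual single-network score.
2. Class variance: $\frac1C\sum_c\big(\mathbb E[p_c^2]-\bar p_c^{\,2}\big)$.
3. Predictive entropy: $\mathbb H[\bar p]$.
4. Approximate mutual information: $\mathbb H[\bar p]-\mathbb E\big[\mathbb H[p]\big]$.

### 3.4 Additional Definitions

A statement about $t$ holds *eventually* if it holds for all sufficiently large $t$. A function $g:\mathbb R\to\mathbb R$ is *eventually affine* if there are constants $v,a$ such that eventually $g(t)=vt+a$.

## 4 Convergence of Predictions Along a Ray

In this section we fix one ReLU network and one ray. We first determine the form of the logits far along the ray.

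**Lemma 1.** *Every logit $t\mapsto f_c(\mathbf x(t))$ is eventually affine.*

*Proof.* The coordinates of $\mathbf x(t)$ are affine in $t$, so it suffices to check that both operations of the network preserve eventual affinity. An affine function of finitely many eventually affine functions is eventually affine. If $g$ is eventually affine, then it is eventually nonnegative or eventually nonpositive, so $\phi\circ g$ eventually equals $g$ or eventually equals $0$. ∎

Thus eventually $f_c(\mathbf x(t))=v_ct+a_c$ for all $c$. Let $v^*=\max_c v_c$, and call the classes in $\mathcal S=\{c:v_c=v^*\}$ *leading*.

**Proposition 1 (Limit of the prediction).** *As $t\to\infty$, the prediction $p(\mathbf x(t))$ converges to the vector $\pi\in\Delta$ given by*
$$\pi_c=\frac{e^{a_c}}{\sum_{j\in\mathcal S}e^{a_j}}\quad\text{for }c\in\mathcal S,\qquad \pi_c=0\quad\text{for }c\notin\mathcal S.$$

*Proof.* Divide the numerator and denominator of the softmax by $e^{v^*t}$. Eventually,
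$$p_c(\mathbf x(t))=\frac{e^{a_c}\,e^{(v_c-v^*)t}}{\sum_j e^{a_j}\,e^{(v_j-v^*)t}}.$$
The factor $e^{(v_j-v^*)t}$ equals $1$ for $j\in\mathcal S$ and tends to $0$ otherwise. As $\mathcal S$ is nonempty, the denominator has a positive limit. ∎

## 5 Convergence of Uncertainty Metrics

It remains to pass from predictions to scores.

> **Theorem 1 (Limit of the uncertainty).** *Let $f^{(1)},\dots,f^{(K)}$ be any ReLU networks. Along every ray, and in particular at $\boldsymbol\alpha\odot\mathbf x'$ as $\alpha_d\to\infty$, each of the following converges to a finite limit:*
>
> 1. *maximum softmax probability,*
> 2. *class variance,*
> 3. *predictive entropy,*
> 4. *approximate mutual information.*
>
> *So does every score of the form $F(p^{(1)},\dots,p^{(K)})$ with $F:\Delta^K\to\mathbb R$ continuous.*
>
> *Proof.* By Proposition 1, each $p^{(k)}(\mathbf x(t))$ converges to some $\pi^{(k)}\in\Delta$. A score given by a continuous $F$ therefore converges to $F(\pi^{(1)},\dots,\pi^{(K)})$. The four metrics are of this form, because they are built from sums, products, finite maxima and $\mathbb H$. ∎

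This completes the proof of the theorem of Ulmer and Cinà (2021). Nothing below is needed for it.

The four metrics also converge if $\mathbb E$ is the exact expectation under any distribution over the weights, such as the posterior. Indeed, $p_c$, $p_c^2$ and $\mathbb H[p]$ are uniformly bounded, are continuous in the weights, and converge along the ray for every choice of weights. Their expectations converge by the bounded convergence theorem, and each metric is a continuous function of these expectations.

In the absence of ties, the limits are determined by a vote.

**Corollary 1.** *Suppose that each instance has exactly one leading class, and let $\nu_c$ be the fraction of instances led by class $c$. Then the four metrics converge, in order, to*
$$\max_c\nu_c,\qquad \frac1C\Big(1-\sum_c\nu_c^2\Big),\qquad \mathbb H[\nu],\qquad \mathbb H[\nu].$$

*Proof.* Each $\pi^{(k)}$ is a basis vector. Hence $\mathbb E[\pi_c]=\mathbb E[\pi_c^2]=\nu_c$ and $\mathbb E[\mathbb H[\pi]]=0$. ∎

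## 6 A Synthetic Example

Ulmer and Cinà (2021) derive their theorem from the claim that the input gradients of the predictions and of the metrics tend to zero (Proposition 1 and Lemmas 3–7 of the arXiv version). This claim differs from convergence. It does not by itself imply convergence, as the function $\sin(\log t)$ shows. It can also fail under their hypothesis, as we now show.

Let $D=C=2$ and
$$f^{(1)}(\mathbf x)=\begin{pmatrix}1&2\\1&1\end{pmatrix}\phi(\mathbf x),\qquad f^{(2)}(\mathbf x)=\begin{pmatrix}1&1\\1&2\end{pmatrix}\phi(\mathbf x).$$
Scale the first feature of $\mathbf x'=(1,\log3)$. The point stays in the open positive quadrant. There the Jacobians are the displayed matrices, which have no zero entries, and
$$p^{(1)}=(s,1-s),\qquad p^{(2)}=(1-s,s),\qquad s=\frac1{1+e^{-x_2}}.$$
Along the ray, $s=3/4$ and $\partial s/\partial x_2=3/16$. Writing $h(s)=\mathbb H[(s,1-s)]$, we obtain:

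| Metric | Instances | Score | $\partial/\partial x_2$ along the ray |
|---|---|---|---|
| Maximum probability | $f^{(1)}$ | $s$ | $3/16$ |
| Class variance | both | $(s-\frac12)^2$ | $3/32$ |
| Predictive entropy | $f^{(1)}$ | $h(s)$ | $-\frac3{16}\log3$ |
| Mutual information | both | $\log2-h(s)$ | $\frac3{16}\log3$ |

Every score is constant along the ray, in agreement with Theorem 1, yet none of the gradients tends to zero. The original saturation argument (their Lemma 9) lets one logit diverge while the others stay fixed. Here both logits diverge at the same rate.

The gradient statements can be repaired. Since a ray may run along a kink of a network, we use the one-sided derivative
$$\partial_{\mathbf w}U(\mathbf x)=\lim_{\varepsilon\downarrow0}\frac{U(\mathbf x+\varepsilon\mathbf w)-U(\mathbf x)}{\varepsilon}.$$

**Proposition 2 (Limit of the derivatives).** *Let $U$ be one of the four metrics for $K$ ReLU networks, viewed as a function of the input, and let $\mathbf w\in\mathbb R^D$. Then $\partial_{\mathbf w}U(\mathbf x(t))\to0$ in each of the following cases:*

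- *(a) $\mathbf w$ is the direction $\mathbf u$ of the ray;*
- *(b) each instance has exactly one leading class.*

The proof is in Appendix A.1. In case (b), taking $\mathbf w=\mathbf e_1,\dots,\mathbf e_D$ shows that $\|\nabla U(\mathbf x(t))\|_2\to0$ along the points where the gradient exists. When a feature $x'_d\ne0$ is scaled, (b) holds if the $d$-th column of each Jacobian has distinct entries. Ulmer and Cinà (2021) use this condition in their Proposition 2.

## 7 Discussion

The convergence of uncertainty scores is a fact about functions of one variable, and it requires no information about the network away from the ray. Treating it this way removes the polytopes, the monotonicity assumption, the comparison of growth rates and the separate calculation for each metric.

The proof also addresses three questions raised by Ulmer and Cinà (2021). They suggest that their result should hold for a family of metrics, and Theorem 1 gives it for all continuous ones. They ask how the limit depends on the diversity of the instances, which Corollary 1 answers in the absence of ties. They also ask about GELU activations (Hendrycks and Gimpel, 2016), which Appendix A.2 covers.

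Convergence alone does not mean that the limiting uncertainty is low. By Corollary 1, an ensemble becomes fully confident along rays on which its members share a single leading class, and stays uncertain along rays on which they are led by different classes. How often each case occurs in trained models is not settled by our results. Neither is the behavior on bounded or discrete feature spaces.

## A Additional Proofs

This appendix concerns only the supplementary results.

### A.1 Proof of Proposition 2

Repeat the proof of Lemma 1 with "for all small $\varepsilon\ge0$" in place of "eventually". It shows that $f(\mathbf x+\varepsilon\mathbf w)$ is affine in $\varepsilon$ for small $\varepsilon\ge0$, so the logits have one-sided derivatives everywhere. We write a dot for $\partial_{\mathbf w}$ at $\mathbf x(t)$. The networks are Lipschitz, so there is a constant $M$ with $|\dot f_c-\dot f_j|\le M$ for all $t$, all classes and all instances.

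For each instance, the chain rule gives
$$\dot p_c=\sum_j p_c\,p_j\,(\dot f_c-\dot f_j).$$
If $c$ or $j$ is not leading, the corresponding term tends to zero by Proposition 1. If both are leading, the term is eventually zero: in case (a) because eventually $\dot f_c=\dot f_j=v^*$, and in case (b) because $c=j$. Therefore
$$\dot q\to0\qquad\text{and}\qquad|\dot q|\le Mq \tag{1}$$
hold for $q=p_c^{(k)}$. By averaging, they also hold for $q=\bar p_c$.

The one-sided derivative of $\max_c\bar p_c$ equals one of the $\dot{\bar p}_c$. That of the class variance is $\frac2C\sum_c\big(\mathbb E[p_c\dot p_c]-\bar p_c\dot{\bar p}_c\big)$. Both tend to zero by (1).

The other two metrics are linear combinations of terms $q\log q$, where $q\in(0,1]$ satisfies (1). Such a term has derivative $\dot q+\dot q\log q$. Since $q\log^2q\le4e^{-2}<1$ on $(0,1]$,
$$(\dot q\log q)^2\le M|\dot q|\,q\log^2q\le M|\dot q|\to0.$$
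Hence their derivatives tend to zero as well. ∎

### A.2 Other Activation Functions

**Proposition 3.** *Theorem 1 remains true if the ReLU is replaced by any continuous $\phi:\mathbb R\to\mathbb R$ that satisfies $\phi(z)=\lambda_\pm z+\mu_\pm+o(1)$ as $z\to\pm\infty$, for some constants $\lambda_\pm,\mu_\pm$.*

*Proof.* Consider the functions of the form $g(t)=vt+a+o(1)$ as $t\to\infty$. This class contains the coordinates of the ray and is preserved by affine maps. It is also preserved by $\phi$, since
$$\phi(g(t))=\begin{cases}\lambda_+(vt+a)+\mu_++o(1)&\text{if }v>0,\\ \lambda_-(vt+a)+\mu_-+o(1)&\text{if }v<0,\\ \phi(a)+o(1)&\text{if }v=0.\end{cases}$$
Hence $f_c(\mathbf x(t))=v_ct+a_c+o(1)$. In the proof of Proposition 1, each $e^{a_j}$ becomes $e^{a_j+o(1)}$, which leaves the limit unchanged. Theorem 1 then follows as before. ∎

The GELU is $z\Phi(z)$, where $\Phi$ is the standard normal distribution function. It satisfies the hypothesis because $z\Phi(z)-\max(0,z)=-|z|\,\Phi(-|z|)\to0$ as $|z|\to\infty$.
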